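# The Price of Complexity Coherence: Tight Sample Size Bounds for Measures That Score Models Independently

Claude

*Autonomous unpublished manuscript*

## Abstract

Helman called an evaluation measure *complexity coherent* if its scores order models that differ only in complexity as their posteriors do, and showed that apparent error rate and standard versions of the BD metric and MDL are not. How far such measures can be repaired is determined here, up to absolute constants, in Helman's space of disjoint parent sets with symmetric label noise. The measures considered score each model from its own parent features and the labels, may be randomized, and are not told the model's parameters. Either the labels are fixed by design with reasonably balanced classes, or they are random and a false model's score is independent of them.

Let models have at most $K$ parents, and allow the scores to invert posterior odds by a factor of at most $e^\lambda$. Put $\kappa=2^K/(1+\lambda)$. The least possible worst-case inflation of the sample size is $\Theta(1+\kappa^{1/4})$ if one measure must serve model spaces of every size at confidence $3/4$. It is $\Theta(1+\kappa^{1/2})$ if the measure must also serve every confidence level, and this lower bound holds already in a space of three models. The matching measures are exactly complexity coherent when $\lambda=0$.

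## 1. Introduction

Helman [5] asks little of an evaluation measure. When two equally probable models differ only in complexity, the one that scores better should be the more probable given the two scores. Likelihood has this property, but it must be told each model's distribution. The practical measures that Helman examines all fail. He suggests that they might be repaired by a penalty depending on both fit and complexity, or by a correction derived from his evaluation ratio [5, Sections 4.4 and 6].

We ask what any such repair must cost. We consider measures that are not told the models' distributions and whose scores are independent across models, in the two sampling designs of Section 3.1. The cost is the factor by which the amount of data needed to select the true model exceeds the amount that suffices without coherence.

For exact coherence among models with at most $K$ parents, there are two answers.

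a) If the measure must succeed with probability $3/4$ without being told the number of models, the optimal factor is $\Theta(2^{K/4})$.

b) If it must also attain every confidence level, the optimal factor is $\Theta(2^{K/2})$. The loss appears even in telling two one-parent models apart. It is caused solely by the obligation to be coherent with a third, complex model.

We also determine how both costs fall as coherence is relaxed. A constant factor is possible only if some pair of scores inverts the posterior odds by $\exp(\Omega(2^K))$. Within this class, non-coherence is therefore a property of every efficient measure, and no choice of formula removes it.

Section 2 discusses earlier work and the idea of the argument. Section 3 gives the definitions and the main theorem. Section 4 proves the lower bounds, and Section 5 constructs measures that attain them. Section 6 states the limits of the results.

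## 2. Coherence and Statistical Efficiency

### 2.1 Related Work

The model space, the notion of coherence and the selection problem are Helman's [5]. His negative results concern particular measures, together with one family: the MDL fit term plus an unbounded penalty depending on complexity alone. We know of no earlier bound on the amount of data that coherence costs.

White and Liu [12] and Dobra and Gehrke [2] study the bias of split criteria toward attributes with many values, and correct it using the distribution of the criterion under independence. Helman warns that such corrections need not respect posteriors. Our lower bounds apply to exact corrections of this kind and quantify his warning.

Our benchmark sample size has the form of the optimal rate for uniformity testing, due to Paninski [10] at constant confidence and to Diakonikolas, Gouleakis, Peebles and Price [1] at every confidence level. Those results impose no ordering between statistics on different alphabets.

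We borrow several tools. The lower bounds use Paninski's paired random signs and the mixture method described in [7]. The constructions use monotone likelihood ratios [9] and the likelihood ratio of a stopped random walk [11]. Gerber, Han and Polyanskiy [4] showed that held-out classification accuracy can attain optimal testing rates, and Section 5.4 uses a statistic of that type.

### 2.2 Why Coherence Is Expensive

The following account is informal. An efficient measure has a score $v^*$ that is strong evidence for a simple model even when the signal is weak. The measure does not know the strength of the signal. Coherence therefore requires that a complex model scoring $v^*$ or more carry equally strong evidence at that same weak signal. Only extremely rare data can do this, so a complex model usually stays below $v^*$ even when it is true and its signal is much stronger.

This barrier has two effects. In a large space, some random simple model reaches $v^*$ and defeats a true complex model. Also, scores above the barrier can never become strong evidence *against* a simple model. A true simple model must therefore keep producing mediocre scores, and its error probability cannot fall as fast as it should.

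## 3. Coherence and Overhead

### 3.1 Models, Measures and Designs

Features and labels take values $\pm1$. A model of complexity $k\ge1$ consists of $k$ parent features, a function $f$ taking each sign on half of the $2^k$ parent cells, and a strength $0<\rho<1$. When the model is true, all features are independent and uniform. The label is $f(\text{cell})$ times an independent noise sign of mean $\rho$. These are the symmetric distributions of [5], with $pr=(1+\rho)/2$. Two such models are homomorphic in Helman's sense when they have the same $\rho$.

A model space contains $Q\ge2$ models with disjoint parent sets. One is true, and the others are called *random*. The parents of a random model, together with the label, are distributed as if that model were true with $\rho=0$. The data consist of $N$ cases, and we call $N\rho^2$ the *signal*. The highest scoring model is selected, with ties broken uniformly.

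**Definition 3.1:** A measure is *local* if it computes a model's score from the labels, that model's parent columns and private random choices. The rule may depend on $N$ and $k$, but not on $f$ or $\rho$. For each $N$ and $k$ it has finitely many possible values.

Up to sign, apparent error rate with or without cross validation is local. So are the BD metric with any fixed Dirichlet prior, MDL for a fixed feature universe, and any function of these and of $k$.

All results hold in each of the following two designs.

* **Fixed labels.** The labels are fixed in advance, as in a case-control study, with at least $N/4$ cases in each class. The features are drawn conditionally on them. Every local measure is allowed.
* **Random labels.** The cases are independent, as in [5]. We allow the local measures for which a random model's score is independent of the labels. Randomized permutation p-values, rounded to a finite grid, are examples.

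From now on, "measure" means a measure allowed in the design at hand. Given the labels, the parent columns of different models are independent. Hence, in both designs, *the scores are mutually independent given the true model*. Helman proves this property for likelihood and relies on it in his analysis of selection [5, Theorem 3.4 and Section 5].

### 3.2 The Trade-off

**Definition 3.2:** Let $\lambda\ge0$. A measure is *$\lambda$-coherent* if, for any two models $M,M'$ of equal strength and complexities at most $K$, their scores $S,S'$ satisfy

$$\Pr\{S=v,\,S'=v'\mid M'\text{ true}\}\le e^\lambda\Pr\{S=v,\,S'=v'\mid M\text{ true}\}\qquad\text{whenever }v\ge v'. \tag{1}$$

Under equal priors, the model that scores no better is thus at most $e^\lambda$ times as probable. Helman's complexity coherence is (1) with $\lambda=0$ and with strict inequality for achievable scores $v>v'$ [5, Corollary 3.1].

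Define the benchmark signal

$$b(k,x)=\sqrt{2^k\ln x}+\ln x .$$

**Definition 3.3:** A measure has *overhead $R\ge1$ at error $\delta$* if the following holds for every $N$ and every space of $Q\ge2$ models of complexity at most $K$. Whenever the true model has complexity $k$ and $N\rho^2\ge R\,b(k,Q/\delta)$, it is selected with probability at least $1-\delta$.

Let $R_1(K,\lambda)$ be the infimum of the overheads of $\lambda$-coherent measures at error $1/4$. Let $R_2(K,\lambda)$ be the infimum of those $R$ for which a single $\lambda$-coherent measure has overhead $R$ at every error $\delta\in(0,1/4]$.

**Theorem 3.1:** In either design, for all $K\ge1$ and $\lambda\ge0$,

$$R_1(K,\lambda)=\Theta\!\left(1+\Big(\frac{2^K}{1+\lambda}\Big)^{1/4}\right),\qquad R_2(K,\lambda)=\Theta\!\left(1+\Big(\frac{2^K}{1+\lambda}\Big)^{1/2}\right),$$

with absolute implied constants. For $\lambda=0$, both upper bounds are attained by measures that are complexity coherent in Helman's strict sense on the models of Section 3.1.

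Taking $\lambda=2^K$ shows that the benchmark is attainable up to a constant. The overhead is therefore a cost of coherence itself.

**Corollary 3.1:** A $\lambda$-coherent measure with overhead $R$ at error $1/4$ has $1+\lambda=\Omega(2^K/R^4)$.

## 4. Lower Bounds

### 4.1 How Much Evidence a Complex Model Can Carry

**Lemma 4.1:** Let $(c_i,w_i)$, $i\le n$, be independent and uniform on $\{1,\dots,d\}\times\{\pm1\}$, with expectation $E_0$. Let $\xi$ assign independent fair signs to the $d$ cells, and put

$$L=E_\xi\prod_{i\le n}\bigl(1+\rho\,\xi(c_i)w_i\bigr),\qquad s=n\rho^2 .$$

(a) $E_0L^2\le\exp\min\{s,\ s^2/(2d)\}$.

(b) If $r$ is a positive integer with $r\rho\le1/2$ and $rs\le d/10$, then $E_0L^r\le\exp(55r^2s^2/d)$.

**Proof:** For (a), take an independent copy $\xi'$ of $\xi$. Then

$$E_0L^2=E\bigl(1+\rho^2\langle\xi,\xi'\rangle/d\bigr)^n\le\cosh(s/d)^d ,$$

and $\ln\cosh x\le\min\{x,x^2/2\}$ for $x\ge0$.

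For (b), let $\vartheta=\operatorname{artanh}\rho\le1.1\rho$, and let $Z,Z_1,\dots,Z_d$ be independent sums of $r$ fair signs. The variable $\gamma(Z)=\cosh(\vartheta Z)/\cosh^r\vartheta-1$ has mean zero. Expanding $L^r$ with $r$ copies of $\xi$, and using $1\pm\rho=e^{\pm\vartheta}/\cosh\vartheta$, gives

$$E_0L^r=E\Bigl(1+\frac1d\sum_c\gamma(Z_c)\Bigr)^n\le\bigl(Ee^{n\gamma(Z)/d}\bigr)^d .$$

Since $r\vartheta\le1$, we have $-r\vartheta^2/2\le\gamma(Z)\le\vartheta^2Z^2$. Thus $|n\gamma(Z)/d|\le aY$, where $Y=1+Z^2/r$ and $a=1.21rs/d\le1/8$. Now $Y^2\le35e^{Y/8}$, and the sub-Gaussian bound $Ee^{Z^2/(4r)}\le\sqrt2$ gives $Ee^{Y/4}<2$. Therefore

$$Ee^{n\gamma(Z)/d}\le1+\tfrac12a^2E[Y^2e^{Y/8}]\le1+35a^2 .$$

Finally, $35da^2\le55r^2s^2/d$. □

To apply the lemma to a model of complexity $k$, draw its function at random as $f(x)=x_1\xi(x_2,\dots,x_k)$. Every such $f$ is balanced. Let $c_i$ consist of the last $k-1$ parent values of case $i$, and let $w_i$ be the label times the first parent value. Whatever the labels are, the likelihood ratio of "true" to "random", averaged over $f$, is $L$ with $n=N$ and $d=2^{k-1}$.

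Put $q=2^K$. Write $P_\rho$ and $P'_\rho$ for the score distributions of true models of complexities $1$ and $K$, averaged over $f$ in this way. Then $P_0$ and $P'_0$ are the distributions for random models. By independence and averaging, (1) gives

$$P_\rho(v)P'_0(v')\le e^\lambda P_0(v)P'_\rho(v')\quad\text{if }v'\ge v, \tag{2}$$

$$P_0(v)P'_\rho(v')\le e^\lambda P_\rho(v)P'_0(v')\quad\text{if }v\ge v'. \tag{3}$$

Guarantees on the selection probability also survive averaging over $f$.

### 4.2 The Barrier

Let $G(v)=P_0\{S\ge v\}$ and $t_0=4\lambda+12$. Fix any $N\ge q^2$.

**Lemma 4.2:** Consider a $\lambda$-coherent measure and a signal $s_1=N\rho_1^2$ with $s_1\ge t_0$ and $440s_1^2\le qt_0$. Suppose that

$$P_{\rho_1}\{G(S)\le e^{-t_0}\}\ge1/2. \tag{4}$$

Then there is a score $v^*$ with $G(v^*)=e^{-t}$ and $t_0\le t\le2s_1$ such that

$$P'_{\rho_2}\{S'\ge v^*\}<1/2\qquad\text{at the signal}\qquad s_2=N\rho_2^2=\frac{qt}{100s_1}.$$

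**Proof:** Call an achievable score $v$ *strong* if $G(v)\le e^{-t_0}$ and $P_{\rho_1}(v)\ge P_0(v)G(v)^{-3/4}$. The scores with $G(v)\le e^{-t_0}$ that are not strong have total $P_{\rho_1}$ probability at most

$$\sum_{G(v)\le e^{-t_0}}P_0(v)G(v)^{-3/4}\le\int_0^{e^{-t_0}}x^{-3/4}dx=4e^{-t_0/4}<\frac14 .$$

By (4), the strong scores have probability more than $1/4$. Let $v^*$ be the least of them, and write $G(v^*)=e^{-t}$. The Cauchy–Schwarz inequality and Lemma 4.1(a) give $1/16\le e^{-t}e^{s_1}$. Hence $t_0\le t\le s_1+3\le2s_1$. In particular $s_2\le q/50<N$, so $\rho_2<1$.

Let $\mathcal A=\{S'\ge v^*\}$. Summing (2) over $v'\ge v^*$, with $v=v^*$, gives

$$P'_{\rho_1}(\mathcal A)\ge e^{3t/4-\lambda}P'_0(\mathcal A)\ge e^{t/2}P'_0(\mathcal A).$$

Put $r=\lfloor qt/(440s_1^2)\rfloor\ge1$. Then $rs_1\le q/220$ and $r\rho_1\le rs_1/q\le1/2$. By Hölder's inequality and Lemma 4.1(b) with $d=q/2$,

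$$P'_{\rho_1}(\mathcal A)\le P'_0(\mathcal A)^{1-1/r}e^{110rs_1^2/q}\le P'_0(\mathcal A)^{1-1/r}e^{t/4}.$$

The last two displays imply $P'_0(\mathcal A)\le e^{-rt/4}$. Since $r\ge qt/(880s_1^2)$, we have $s_2^2/q\le rt/8$. Lemma 4.1(a) now gives

$$P'_{\rho_2}(\mathcal A)^2\le P'_0(\mathcal A)\,e^{s_2^2/q}\le e^{-rt/8}\le e^{-3/2}<1/4 .\qquad\square$$

### 4.3 Two Consequences of the Barrier

**Theorem 4.1:** A $\lambda$-coherent measure with overhead $R$ at error $1/4$ satisfies $R^4>2^K/(640000\,t_0)$.

**Proof:** Suppose that $q\ge640000R^4t_0$. The signal $s_1=2Rt_0$ then meets the numerical conditions of Lemma 4.2.

First consider a space of $Q_1=\lceil4e^{t_0}\rceil$ one-parent models. Since $b(1,4Q_1)\le2t_0$, the true model is selected with probability at least $3/4$ at signal $s_1$. Break ties by independent uniform priorities. A true model scoring $v$ is then selected with probability at most

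$$\int_0^1(1-xG(v))^{Q_1-1}dx\le\frac1{Q_1G(v)} .$$

This is at most $1/4$ when $G(v)>e^{-t_0}$, so (4) holds. Take $v^*$, $t$ and $s_2$ from Lemma 4.2.

Next consider a true model of complexity $K$ with signal $s_2$, together with $\lceil2e^t\rceil$ random one-parent models. Let $Q_2$ be the size of this space. Since $\ln(4Q_2)\le2t$ and $t_0\le t\le q$,

$$R\,b(K,4Q_2)\le4R\sqrt{qt}\le\frac{qt}{200Rt_0}=s_2 .$$

The true model must therefore be selected with probability at least $3/4$. But it can be selected only if it reaches $v^*$ or no random model does. This has probability less than $1/2+e^{-2}<3/4$, a contradiction. □

**Theorem 4.2:** Suppose that a $\lambda$-coherent measure has overhead $R$ at every error $\delta\le1/4$. Then $R^2>2^K/(1760\,t_0)$. This holds even if the guarantee is required only in a space of three models, of complexities $1$, $1$ and $K$, and only when a one-parent model is true.

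**Proof:** Suppose that $q\ge1760R^2t_0$. Again $s_1=2Rt_0$ meets the numerical conditions of Lemma 4.2.

Let $\delta_1=e^{-t_0}/4$. Since $b(1,3/\delta_1)\le2t_0$, the error at signal $s_1$ is at most $\delta_1$. A true model scoring $v$ loses to the other one-parent model with probability at least $G(v)/2$. Thus $E_{\rho_1}G(S)\le2\delta_1$, and Markov's inequality gives (4). Take $v^*$, $t$ and $s_2$ from the lemma.

Sum (3) over $v'<v^*$, at strength $\rho_2$. This gives

$$P_{\rho_2}(v)\ge\tfrac12e^{-\lambda}P_0(v)\qquad\text{for every }v\ge v^* .$$

If both one-parent models were random, the probability that both reach $v^*$ and the first loses to the second would be $G(v^*)^2/2$. Hence, when the first is true with signal $s_2$, the error is at least

$$\tfrac14e^{-\lambda-2t}>e^{-3t}.$$

However, $R\,b(1,3e^{3t})\le4Rt\le qt/(200Rt_0)=s_2$. The error must therefore be at most $e^{-3t}$, a contradiction. □

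Since $R\ge1$, these theorems give the lower bounds in Theorem 3.1.

## 5. Measures That Attain the Bounds

### 5.1 Common Steps

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. We use three standard facts:

* Hoeffding's inequality, including its form for maxima of partial sums [6].
* A binomial variable is at least the integer part of its mean with probability at least $1/2$ [8].
* The bound $\Pr\{X\le EX/2\}\le e^{-EX/8}$. It holds for binomial $X$, and by negative association [3] for the number of cells receiving at least a given number of cases.

*Resampling.* Let $n=\lfloor N/12\rfloor$. If $n=0$, use a constant score. Otherwise each model privately draws $3n$ cases, each time choosing a class by a fair coin and taking the next unused case of that class. If both classes have at least $N/4$ cases, this yields three independent samples of $n$ independent cases from the model's joint distribution, whatever the labels were.

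*Padding.* A model may append fair coin flips to the parent values of each case. It then has any desired larger power of two as its number of cells, and the same strength.

*Checking coherence.* For a model of complexity $k$, let $\Lambda_k(v)$ be the probability of score $v$ when the model is true divided by its probability when the model is random. In our constructions this *ratio* does not depend on $f$. By independence, (1) says that $\Lambda_{k'}(v')\le e^\lambda\Lambda_k(v)$ for achievable scores $v\ge v'$. Strict complexity coherence holds if, for every $\rho$, the ratio is a strictly increasing function of $v$ alone.

*Random labels.* In this design, a class has fewer than $N/4$ cases with probability $\eta\le2e^{-N/8}$. In that event each model replaces its samples by independent uniform noise. A random model's score is then independent of the labels, as required. Every ratio $\Lambda$ becomes $(1-\eta)\Lambda+\eta$, which preserves both forms of coherence. The error grows by at most $\eta$, and $\eta\le\delta/4$ under each sample size condition below. We may therefore assume that both classes have at least $N/4$ cases, provided that we obtain error at most $3\delta/4$.

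*Majorities.* For odd $g$, let $\psi_g(\rho)$ be the mean of the majority of $g$ noise signs. Differentiating the binomial tail gives

$$\psi_g(\rho)=\sqrt\nu\int_0^\rho(1-x^2)^{(g-1)/2}dx ,$$

where $\sqrt\nu$ is the mean absolute value of a sum of $g$ fair signs. The second and fourth moments of that sum give $g/3\le\nu\le g$. Thus $\psi_g$ is increasing, and Bernoulli's inequality gives

$$x-x^2\le\psi_g(\rho)^2\le x,\qquad x=\nu\rho^2 . \tag{5}$$

### 5.2 A Test with a Prescribed Likelihood Ratio

Exact coherence requires control of the ratio at every strength, however small. Stopping a random walk at a fixed height provides this control. Let $C_0=2^{28}$.

**Lemma 5.1:** Let $T\ge1$. Suppose that a sample of $n\ge C_0\sqrt{qT}$ cases falls into $q\ge C_0^2T$ equally likely cells. There is a test whose outcome is unchanged by reversing all labels in any cell, and whose pass probability $\beta(\rho)$ has the following properties. Write $\alpha=\beta(0)$ and $z=n\rho^2\sqrt{T/q}$.

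(a) $e^{-C_0T}\le\alpha\le e^{-T}$.

(b) $\beta$ is nondecreasing, and $\beta\ge1-e^{-T}$ when $z\ge C_0T$.

(c) $z-z^2/T\ \le\ \ln(\beta/\alpha)\ \le\ z+z/T-\min\{z^2/T,\,z\}/C_0$.

**Proof:** *The test.* Let $g$ be the largest odd integer not exceeding $\max\{1,n/(4q)\}$. Put

$$m=\left\lfloor\frac{n^2}{2048\,qg^2}\right\rfloor,\qquad h=\left\lceil\frac n\nu\sqrt{\frac Tq}\,\right\rceil .$$

Call a cell *full* if it holds at least $2g$ cases. The test fails if fewer than $m$ cells are full. Otherwise, in each of the first $m$ full cells, multiply the majority of the first $g$ labels by the majority of the next $g$. Given the cells of the cases, these $m$ signs are independent with mean $\mu=\psi_g(\rho)^2$. The test passes if their partial sums reach $h$.

If $n\ge4q$, each cell is full with probability at least $1/2$, and $n\le12qg$. If $n<4q$, then $g=1$, and a cell holds exactly two cases with probability at least $4^{-4}n^2/(4q^2)$. Either way, the expected number of full cells is at least $2m$. There are too few with probability at most $e^{-m/4}$, and this probability does not depend on $\rho$.

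Put $t=h^2/m$, $x=\nu\rho^2$ and $\zeta=hx$. From $n/g\ge\min\{n,4q\}\ge C_0\sqrt{qT}$ and $g/3\le\nu\le g$ we obtain

$$h\ge C_0T,\qquad z\le\zeta\le(1+1/T)z,\qquad 2^{11}T\le t\le2^{18}T,\qquad h/m=t/h\le2^{-10}.$$

Let $\tau$ be the time at which the partial sums first reach $h$. Counting the upward and downward steps gives

$$\beta/\alpha=(1+\mu)^h\varphi,\qquad \varphi=E_0\bigl[(1-\mu^2)^{(\tau-h)/2}\mid\tau\le m\bigr]. \tag{6}$$

In particular, $\ln(\beta/\alpha)\le\zeta+\ln\varphi\le\zeta$.

*Parts (a) and (b).* Hoeffding's maximal inequality gives $\alpha\le e^{-t/2}$. Passing is an increasing event in the signs, so $\beta$ is nondecreasing. At $\zeta=4t$ we have $x=4h/m$, and (5) gives $m\mu\ge2h$. There,

$$\beta\ge1-e^{-m/4}-e^{-t/2}\ge1-e^{-T}.$$

This proves (b). It also gives $\alpha\ge e^{-4t}/2\ge e^{-5t}$, which completes (a).

*The lower bound in (c).* We may assume $z<T$, since $\beta\ge\alpha$. Then $x\le2/C_0$, and (5) and (6) give

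$$\ln(\beta/\alpha)\ge h(\mu-\mu^2/2)-m\mu^2\ge hx-2mx^2=\zeta-2\zeta^2/t\ge z-z^2/T .$$

*The upper bound in (c).* For fair signs, let $\omega=\Pr\{\tau\le m/20\mid\tau\le m\}$. Then $\omega\le e^{-10t}/\alpha\le e^{-5t}$. If $\tau>m/20$, then $(\tau-h)/2\ge m/80$.

Suppose first that $\zeta\le4t$, so that $\mu\ge x/2$. With $y=\zeta^2/(320t)\le t/20$,

$$\varphi\le\omega+(1-\omega)e^{-y}\le e^{-y/2},$$

where the last step uses $\omega\le e^{-y/2}/2$. If $4t\le\zeta\le10t$, monotonicity of $\varphi$ gives $\ln\varphi\le-t/40\le-\zeta/400$. If $\zeta\ge10t$, then $\ln(\beta/\alpha)\le5t\le\zeta/2$. In all cases,

$$\ln(\beta/\alpha)\le\zeta-\min\{\zeta^2/t,\ \zeta\}/640 .$$

This implies the claim, because $640\cdot2^{18}<C_0$. □

### 5.3 A Ladder of Tests

Fix a power of two $A\ge C_0$. Let $B=16C_0^2=2^{60}$, and put

$$q_j=A^2B^j,\qquad T_j=(1-2^{-j})^2B^j,\qquad u=n\rho^2/A .$$

Let $J$ be the number of $j\ge1$ with $n\ge C_0AB^j$. Pad the first sample once. For $1\le j\le J$, *test $j$* is the test of Lemma 5.1 with parameters $q_j$ and $T_j$, applied to the first $\log_2q_j$ coordinates. Its value of $z$ is $(1-2^{-j})u$.

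We first analyze a reference sample, in which the labels are the noise signs themselves. Draw an independent index $I$, equal to $j\in\{0,\dots,J\}$ with probability $\varepsilon_j=2^{-j-4}$, and to $\infty$ with the remaining probability $p>7/8$. Define a level $W$ as follows.

* If $I=\infty$, then $W$ is the highest test passed.
* If $1\le I\le J$ and test $I$ is passed, then $W=I$.
* In every other case, including when no test is passed, $W=0$.

Occasionally consulting a single test prevents a low passing level from becoming evidence against a strong model. Let $\Lambda_j=\Pr_\rho\{W=j\}/\Pr_0\{W=j\}$ for $j\ge1$.

**Lemma 5.2:** For every $0<\rho<1$, we have $1<\Lambda_1<\dots<\Lambda_J$.

**Proof:** Let $\ell_j=\beta_j/\alpha_j$ be the ratio for passing test $j$. By convention, put $\ell_0=\Lambda_0=1$.

*Step 1: the tests are separated.* We claim that

$$\ln\ell_j-\ln\ell_{j-1}\ge\min\{2^{-j-1}u,\ 2j+8\}. \tag{7}$$

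Lemma 5.1(c) gives $\ln\ell_j\ge(1-2^{-j})u-u^2/B^j$. For $j\ge2$ it also gives

$$\ln\ell_{j-1}\le(1-2^{1-j})u+\frac{2u}{B^{j-1}}-\frac1{C_0}\min\Bigl\{\frac{u^2}{B^{j-1}},\frac u2\Bigr\}.$$

Let $U=B^j/(2C_0)$, and suppose that $u\le U$. For $j\ge2$, the term subtracted last is at least $u^2/B^j$. The gap is thus at least $2^{-j}u-2u/B^{j-1}\ge2^{-j-1}u$. For $j=1$, it is at least $u/4$ directly.

If $u>U$, monotonicity gives $\ln\ell_j\ge U/4=2C_0B^{j-1}$. Lemma 5.1(a) gives $\ln\ell_{j-1}\le C_0B^{j-1}$. This proves (7).

*Step 2: the levels are close to the tests.* For $i\ge1$, let $r_i(\rho)$ be the probability of passing some higher test, given that test $i$ is passed. Then

$$\Pr\nolimits_\rho\{W=i\}=\beta_i(\rho)\,[\varepsilon_i+p(1-r_i(\rho))].$$

The bracket lies between $\varepsilon_i$ and $1$, so

$$|\ln\Lambda_i-\ln\ell_i|\le\min\{\,i+4,\ \ |r_i(\rho)-r_i(0)|/\varepsilon_i\,\}. \tag{8}$$

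Suppose that $u\le40\cdot4^i$. An event $\mathcal E$ determined by tests $i,\dots,J$ is unchanged when the labels are multiplied by independent signs, one for each of the $q_i$ cells. Hence $\Pr_\rho(\mathcal E)=E_0[L1_{\mathcal E}]$, with $L$ as in Lemma 4.1 and $d=q_i$. The variance of $L$ is at most $\exp(u^2/(2B^i))-1\le u^2$. Therefore

$$|\Pr\nolimits_\rho(\mathcal E)-\Pr\nolimits_0(\mathcal E)|\le u\sqrt{\Pr\nolimits_0(\mathcal E)} .$$

Apply this to the numerator and denominator of $r_i$. At $\rho=0$ the numerator is at most $\sum_{l>i}e^{-B^l/4}\le e^{-B^{i+1}/5}$. The denominator is always at least $e^{-C_0B^i}$. Thus

$$|r_i(\rho)-r_i(0)|\le2u\exp(2C_0B^i-B^{i+1}/10)\le2^{-2i-8}u .$$

In this range, the error in (8) is at most $2^{-i-4}u$.

*Step 3: the gaps exceed the errors.* If $2^{-j-1}u\ge2j+8$, the gap (7) exceeds the sum $(j+4)+(j+3)$ of the errors at $j$ and $j-1$. Otherwise $u\le10\cdot4^j$. The two errors then total at most $(2^{-j-4}+2^{-j-3})u<2^{-j-1}u$. In both cases $\Lambda_j>\Lambda_{j-1}$. □

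We now define the *ladder measure*. Fix $j_0\ge1$, with $j_0=1$ unless otherwise stated. The entry level $a$ of a model of complexity $k$ is the least $j\ge j_0$ with $q_j\ge2^k$, or $J+1$ if that is smaller. The model runs tests $a,\dots,J$, treats the other tests as failed, and computes $W$. Its score is $W$ if $W\ge a$, and $-1/a$ otherwise.

**Theorem 5.1:** On the models of Section 3.1, the ladder measure is strictly complexity coherent for all complexities at once. It selects a true model of complexity $k$ with probability at least $3/4$ whenever

$$N\rho^2\ge C\bigl(A\ln Q+2^k/A+AB^{j_0}\bigr).$$

**Proof:** In each test that a model runs, $f$ is constant on every cell. The outcomes are therefore those of the reference sample. A positive score $j$ has ratio $\Lambda_j$, whatever the complexity.

The score $-1/a$ has the ratio $F_a$ of the reference event $\{W<a\}$. We have $F_{J+1}=1$, and $F_{a+1}$ is a proper weighted average of $F_a$ and $\Lambda_a>1$. Downward induction gives

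$$F_1<\dots<F_{J+1}=1<\Lambda_1<\dots<\Lambda_J ,$$

which proves coherence.

Let $j\ge j_0$ be least with $q_j\ge2^k$ and $B^j\ge5\ln(100Q)$. The sample size condition gives $u\ge C_0B^j$, and hence $j\le J$. By Lemma 5.1(b), the true model scores at least $j$ with probability at least $\frac78(1-e^{-T_j})>0.87$. Each random model does so with probability at most $e^{-B^j/5}\le1/(100Q)$. The error is at most $0.14$. □

### 5.4 A Hold-out Measure

For the second upper bound, every model is padded to $q=2^K$ cells. Let $d=\min\{n,q\}$ and $m=\lceil nd/(2q)\rceil$.

Declare $d$ cells *active*: those seen in the first sample, together with as many of the first unseen cells as are needed. In each active cell, predict the majority label of the first sample, using a coin for ties and empty cells. For each of the first $m$ cases of the second sample that fall in active cells, record $+1$ if the prediction is right and $-1$ otherwise. If there are fewer than $m$ such cases, use $m$ fair signs instead. Let $H$ be the absolute value of the sum of the signs. The score is $Y=H^2/(2m)$.

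**Theorem 5.2:** On the models of Section 3.1 with complexity at most $K$, the hold-out measure is strictly complexity coherent. For every $\delta\le1/4$, its error is at most $\delta$ whenever $N\rho^2\ge C\,b(K,Q/\delta)$.

**Proof:** Let $\Gamma$ be the sum, over the active cells, of the prediction times $f$. Condition on the first sample, the predictions, and which cases of the second sample are in active cells. The recorded signs are then independent with mean $\mu=\rho\Gamma/d$, or $\mu=0$ if fair signs were used. The distribution of $\mu$ depends on neither $k$ nor $f$. The ratio of the event $H=v$ is

$$E\bigl[(1-\mu^2)^{m/2}\cosh(v\operatorname{artanh}\mu)\bigr].$$

This is strictly increasing in $v$, since $\mu\ne0$ with positive probability. Coherence follows.

Put $s=n\rho^2$ and $w=\min\{q,s\}\le d$. We claim that $\Gamma\ge c\sqrt{dw}$ except with probability $2e^{-cs}$.

Suppose that $s\ge64q$, so that $d=w=q$. If $\Gamma<q/2$, some set of at least $q/4$ cells has a nonpositive total of noise signs. For a fixed set, this has probability at most $e^{-s/32}$ by Hoeffding's inequality. A union bound gives $2^qe^{-s/32}\le e^{-s/64}$.

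Suppose that $s<64q$. Let $g$ be the largest odd integer not exceeding $\max\{1,n/(4q)\}$, so that $g\ge n/(12d)$. Each cell receives at least $g$ cases with probability at least $d/(2q)$. Hence at least $d/4$ cells do so, except with probability $e^{-d/16}$. Given the cell counts, the terms of $\Gamma$ are independent and have nonnegative means. Majority is the Bayes rule for a cell's sign, so each cell with at least $g$ cases contributes a mean of at least $\psi_g(\rho)$. By (5) and monotonicity, $\psi_g(\rho)\ge c\sqrt{w/d}$. Hoeffding's inequality now gives $\Gamma\ge c\sqrt{dw}$ except with a further probability $e^{-cw}$. Since $d\ge w\ge s/64$, the claim follows.

Let $\Delta=sw/q=\min\{s,s^2/q\}$. Fair signs are used with probability at most $e^{-nd/(8q)}\le e^{-\Delta/8}$. Otherwise, on the event of the claim, $m\mu^2\ge c\Delta$. Moreover, $H\ge m\mu/2$ except with probability $e^{-m\mu^2/8}$. Together with Hoeffding's inequality for fair signs, this gives

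$$\Pr\{Y\le c\Delta\mid\text{true}\}\le4e^{-c\Delta},\qquad \Pr\{Y\ge x\mid\text{random}\}\le2e^{-x}. \tag{9}$$

The error is at most $(4+2Q)e^{-c\Delta}$, which is at most $\delta/2$ under the sample size condition. □

### 5.5 Spending the Tolerance

**Proof of the upper bounds in Theorem 3.1:** Put $\kappa=2^K/(1+\lambda)$ and $x=\ln(Q/\delta)$. For $R_1$, let $\delta=1/4$ and take as the base measure the ladder with $A=\Theta(1+\kappa^{1/4})$. For $R_2$, take the hold-out measure. Whenever $1+\lambda=O(x)$,

$$2^k/A=O\bigl(A\sqrt{2^kx}\bigr)\quad\text{for }k\le K,\qquad\quad b(K,Q/\delta)=O\bigl((1+\sqrt\kappa)\,x\bigr). \tag{10}$$

If $\lambda<40$, this condition always holds. Theorems 5.1 and 5.2 then give the required overheads, with strictly coherent measures.

Let $\lambda\ge40$ and $D=\lfloor\lambda/4\rfloor$. For the ladder, take the least $j_0$ with $B^{j_0}\ge5D$, and call a model *low* if its score is negative. For the hold-out measure, call it low if $Y<D+1$. In both cases, a random model is low with probability at least $1-e^{-D}$.

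*The modified measure.* On the third sample, run the test of Lemma 5.1 for each $T=1,\dots,D$. For that test, pad to the least power of two $q\ge\max\{2^k,C_0^2T\}$. A test for which $n$ is too small counts as failed. Let $X$ be the largest $T$ passed, or $0$ if there is none. Then overwrite $X$ at random, using each of the values $0,\dots,D$ with probability $4^{-D}$. The total probability of overwriting is at most $e^{-D}$. A low model receives the negative score $X-D-1$. Every other model keeps its positive base score.

*Coherence.* Every value of $X$ has ratio between $4^{-D}$ and $4^D$. The ratio of a negative score is this ratio times the ratio $F$ of the event "low". For the ladder, $1/16\le F\le1$. For the hold-out measure, $F$ is the same for every complexity. In both cases, $F$ is at most the ratio of any positive score. The positive scores remain correctly ordered, so no inversion exceeds $16^{D+1}\le e^\lambda$.

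*Selection.* Let $T=\lceil\ln(10Q/\delta)\rceil$, and suppose first that $T\le D$. A random model scores at least $T-D-1$ with probability at most $4e^{-T}$. By Lemma 5.1(b), the true model does so except with probability $2e^{-T}$, once $N\rho^2\ge C\,b(k,Q/\delta)$. The error is then at most $4Qe^{-T}\le\delta/2$, with constant overhead.

If $T>D$, then $1+\lambda$ and $B^{j_0}$ are $O(x)$. The proof of Theorem 5.1 gives the true model a positive winning score. So does (9), once $C$ is large enough that $c\Delta\ge D+1$. Rescoring the low models does not affect these events, and (10) gives the required overheads. □

## 6. Conclusions and Future Work

Helman's program of correcting non-coherent measures can be carried out exactly for symmetric models, without knowledge of their parameters. For the measures considered here, however, every correction inflates the worst-case sample size by a factor exponential in the largest number of parents. Theorem 3.1 gives that factor for every degree of coherence.

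The result also qualifies the separation in [5] of model complexity from the model space. Coherence is a condition on pairs of models, yet it limits the range of space sizes over which one measure can be efficient. The ladder makes this visible. Its requirement, of order $A\ln Q+2^k/A$, matches the benchmark only when the fixed parameter $A$ suits both $k$ and $Q$.

The results have four limits.

* For random labels, nothing is claimed about measures whose scores on random models depend on the labels. Such scores can be dependent, and (2) and (3) need not follow. Error rate, BD and MDL are covered in the fixed-label design.
* Like Helman's definition, ours constrains every achievable pair of scores, including rare ones.
* The lower bounds use sample sizes $N\ge4^K$, and hence weak models. The trade-off at smaller $N$ is not determined here.
* The constructions use uniform features and a single symmetric noise level, and their constants are far too large for practice.

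It would be useful to know whether the exponents $1/4$ and $1/2$ remain attainable for general homomorphic distributions, and what trade-off results when inversions are weighted by their probability.
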